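# Gossip Beats the Server: Statistical Efficiency and Optimal Networks for Decentralized Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Muon is usually viewed as an approximation of server-based Muon, which averages exactly before it polarizes. We ask whether exact averaging is the right target, and show that near a noisy optimum it is not. For heterogeneous objectives with a strongly convex average, Gaussian gradient noise and fixed momentum $\beta$, we compute the limiting covariance of SUDA–Muon. The communication backbone drops out, but the mixing matrix of the gradient tracker remains at leading order. Among balanced positive semidefinite mixing matrices, which include lazy rings, tori and hypercubes, exact averaging is the unique worst choice, for every momentum and in every direction. We then determine how good a network can be. With $N$ agents, the smallest achievable relative excess over the Cramér–Rao covariance has order $N^{-1}+((1-\beta)/N)^{2/3}$, while the server's excess stays of constant order. Bounded-degree expanders with tuned momentum attain $N^{-1}$. On some quadratic problems their asymptotic loss is smaller than the server's by a factor of order $N$, whichever momentum the server uses.

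## 1 Introduction

A communication network is normally judged by how well it imitates a server. For linear updates this is appropriate: decentralized stochastic approximation with doubly stochastic weights has the same limiting covariance as its centralized counterpart [5]. Muon [3] is nonlinear, since it steps along the polar factor of a momentum matrix. Zhang, Kong, Geng and Huang [1] study the resulting design problem through their method SUDA–Muon. They bound its error by a graph-free leading term plus network penalties, and they identify averaging before polarization as an advantage of the server.

We work with their problem and oracle,

$$
\min_{X\in\mathbb R^{m\times n}} f(X)=\frac1N\sum_{i=1}^N f_i(X),\qquad G_i^k=\nabla f_i(X_i^k)+\xi_i^k ,
$$

and ask what their algorithm achieves per sample, rather than what can be bounded from above.

- **Q1:** Do the backbone and the graph disappear from the limiting error?
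- **Q2:** Is exact averaging before polarization better than gossip?
- **Q3:** Which networks use the samples most efficiently?
- **Q4:** How large can the difference between a network and a server be?

The answers come from one observation. The disagreement left by gradient tracking is noise whose long-run variance is zero. It costs nothing in the linear part of the update, but it decorrelates the nonlinear errors of the agents' polar factors, which can then average out. Under exact averaging, all agents make the same nonlinear error.

- **C1:** We prove limit theorems for the averaged and last iterates of the full nonlinear recursion. They do not depend on the backbone, and they depend on the graph through explicit coefficients (Proposition 2).
- **C2:** Every balanced positive semidefinite mixing matrix other than exact averaging gives a strictly smaller covariance than the server (Proposition 3).
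- **C3:** We prove matching upper and lower bounds on the best covariance over all positive semidefinite mixing matrices, for every $N$ and $\beta$ (Proposition 4).
- **C4:** For every shape with $m,n\ge2$, expanders can beat the server by a factor of order $N$ (Proposition 5).

## 2 Related Work

### 2.1 Muon Near a Noisy Optimum

The closest work is by Xie [4]. For a single worker, Xie expands the polar factor of Gaussian noise in Hermite polynomials and shows that momentum reduces the nonlinear residual but never removes it. The effect on the loss is proved for a surrogate recursion, and it motivates abandoning orthogonalization late in training. We take the Hermite decomposition and the single-worker coefficients in (5) from that paper. Our contribution concerns networks: gossip removes all but a vanishing fraction of the residual without changing the optimizer, and we find the optimal fraction.

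### 2.2 Network Effects in Decentralized Optimization

SUDA–Muon [1] and DeMuon [2] have upper bounds in which the graph appears only as a penalty. The current version of [2] gives a dimension-free leading term with linear speedup. These bounds let $\beta\to1$ with the horizon and do not identify exact constants, so they are consistent with our results. The limit theorem of Morral, Bianchi and Fort [5] is independent of the doubly stochastic network. Benefits of decentralization through flatter minima are studied in [6, 7]. That mechanism is absent here, because the minimizer is unique.

### 2.3 Overlapping Averages and Dithering

Our mechanism has relatives outside optimization. A median of overlapping means is more efficient than a median of disjoint means [8, 9], and added noise can improve a quantizer [10] or an array of threshold devices [11]. In SUDA–Muon no noise is added, and the correlations across agents and time are dictated by the tracker. Our extremal results are about these correlations. The averaging argument in Proposition 2 follows Polyak and Juditsky [12].

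## 3 Problem Formulation and Algorithm

### 3.1 Problem Setup

Let $N\ge2$, $J=\mathbf 1\mathbf 1^\top/N$ and $r=\min\{m,n\}$. We write $|\cdot|$ for the Frobenius norm. Covariances and Hessians are operators on $\mathbb R^{m\times n}$, ordered by $\preceq$. Bold letters stack the agents' variables, and bars denote averages over agents. For a reduced singular value decomposition $H=UDV^\top$, let $\operatorname{msgn}(H)=UV^\top$. Throughout,

$$
\beta\in[0,1),\qquad b=\frac{1-\beta}{1+\beta}.
$$

### 3.2 Algorithm Description

All agents start at one deterministic point, with $\mathbf H^0=\mathbf M^0=\mathbf G^0$. SUDA–Muon computes its directions by

$$
\mathbf M^{k+1}=\beta\mathbf M^k+(1-\beta)\mathbf G^k,\qquad
\mathbf H^{k+1}=W(\mathbf H^k+\mathbf M^{k+1}-\mathbf M^k),\qquad
S_i^{k+1}=\operatorname{msgn}(H_i^{k+1}).
\tag{1}
$$

A backbone then updates the models with stepsize $\alpha$. We use only two of its properties:

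$$
\bar X^{k+1}=\bar X^k-\alpha\bar S^{k+1},\qquad \max_i|X_i^k-\bar X^k|\le C_0\alpha,
\tag{2}
$$

where $C_0$ is deterministic and independent of $k$ and $\alpha$. These hold for every stable SUDA backbone [1, Lemmas 2 and 7] and for the plain gossip of DeMuon [2, Theorem 1].

If $W=J$, then $H_i^{k+1}=\bar M^{k+1}$ and $\bar X^k$ follows server-based Muon. We call this case *the server*.

### 3.3 Assumptions

**Assumption 1 (Network).** The matrix $W$ is symmetric, entrywise nonnegative, doubly stochastic and positive semidefinite, with $\lambda=\|W-J\|<1$. The backbone satisfies (2).

Positive semidefiniteness holds whenever $W$ is *lazy*, meaning that $W_{ii}\ge1/2$ for all $i$.

**Assumption 2 (Objectives).** Each $\nabla f_i$ is Lipschitz. The average $f$ is strongly convex with minimizer $X^\star$, and $\nabla f(X)=\mathcal H(X-X^\star)+O(|X-X^\star|^2)$ for an operator $\mathcal H\succ0$.

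The local objectives may be nonconvex and arbitrarily heterogeneous.

**Assumption 3 (Noise).** The $\xi_i^k$ are independent copies of $\xi\sim\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ is arbitrary.

All three assumptions are in force below.

## 4 Theoretical Analysis and Structural Consequences

We first state the results. Subsections 4.2 and 4.3 establish the limit theorem, and Subsections 4.4–4.6 compare networks.

### 4.1 Statement of Main Results

The map from gradients to tracked signals in (1) is a linear filter with transfer function

$$
F(z)=\sum_{t\ge0}F_tz^t=\frac{(1-\beta)(1-z)}{1-\beta z}\,W(I-zW)^{-1}.
\tag{3}
$$

On the range of $J$, the factor $1-z$ cancels the pole. Hence $F(1)=J$ and $\|F_t\|\le Cq^t$ for some $q<1$. For $t\in\mathbb Z$ define

$$
c(t)=\sum_{s\ge0}F_{s+|t|}F_s,\qquad v_i=c_{ii}(0),\qquad
\rho_{ij}(t)=\frac{c_{ij}(t)}{\sqrt{v_iv_j}},\qquad \kappa=\frac1N\sum_iv_i^{-1/2}.
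$$

Here $v_i\ge(1-\beta)^2(W^2)_{ii}>0$ is the noise level seen by agent $i$. We call $W$ *balanced* if all $v_i$ are equal. This holds for every $\beta$ if each power of $W$ has constant diagonal, and so for every vertex-transitive weighted graph.

The network enters through the coefficients

$$
\theta_p(W,\beta)=\frac1{N\kappa^2}\sum_{i,j}\sum_{t\in\mathbb Z}\rho_{ij}(t)^p,\qquad p=1,3,5,\dots
\tag{4}
$$

They are nonnegative by the Schur product theorem. Since $\sum_tc(t)=F(1)^2=J$, we have $\theta_1=1$ on every network.

For the server, $v_i=b/N$ and $\rho_{ij}(t)=\beta^{|t|}$. Thus

$$
\theta_p(J,\beta)=bB_p\ge\frac1p,\qquad B_p:=\sum_{t\in\mathbb Z}\beta^{p|t|}.
\tag{5}
$$

The inequality is $\tanh(px)\le p\tanh x$ with $\beta=e^{-2x}$.

**Proposition 1 (Main results, informal statement).** After $K$ iterations, each agent's time-averaged model has asymptotic covariance $\mathcal H^{-1}\Gamma\mathcal H^{-1}/(NK)$, where

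$$
\Gamma(W,\beta)=\underbrace{\Sigma}_{\text{Cramér–Rao term}}+\underbrace{\sum_{p=3,5,\dots}\theta_p(W,\beta)\,\Sigma_p}_{\text{polarization noise}} .
\tag{6}
$$

The operators $\Sigma_p\succeq0$ depend only on $\Sigma$, and $\Sigma_3\succ0$. Moreover:

1. If $W\ne J$ is balanced, then $\Gamma(W,\beta)\prec\Gamma(J,\beta)$.
2. The smallest achievable polarization noise has order $N^{-1}+(b/N)^{2/3}$.
3. The server's asymptotic loss can exceed an expander's by a factor of order $N$.

The first term of (6) gives the Cramér–Rao bound for estimating $X^\star$ from $NK$ gradients when all objectives contain a common unknown linear term.

### 4.2 The Matrix Sign Operator under Gaussian Noise

Let $h(G)=\mathbb E\operatorname{msgn}(G+\xi)$. This function is odd and smooth, with bounded derivatives. Differentiating the Gaussian density gives

$$
\Lambda:=Dh(0)=\mathbb E[\operatorname{msgn}(\xi)\otimes\xi]\,\Sigma^{-1}.
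\tag{7}
$$

As in [4], expand $\Lambda^{-1}\operatorname{msgn}(\xi)=\sum_{p\text{ odd}}P_p(\xi)$ by Hermite degree in $\Sigma^{-1/2}\xi$. The inverse exists by Lemma 1(b). Put $\Sigma_p=\operatorname{Cov}P_p(\xi)$. Then $P_1(\xi)=\xi$ by (7), and $\sum_p\Sigma_p$ converges. If $\xi,\xi'$ are jointly Gaussian, each with covariance $\Sigma$ and with cross-covariance $\rho\Sigma$, Mehler's formula gives

$$
\mathbb E[\operatorname{msgn}(\xi)\otimes\operatorname{msgn}(\xi')]=\sum_{p\text{ odd}}\rho^p\,\Lambda\Sigma_p\Lambda .
\tag{8}
$$

**Lemma 1 (Continuity, drift and nonlinearity).**

(a) Fix $v_0>0$. Uniformly over $G$, $v\ge v_0$ and $\varepsilon>0$, the matrix $Y=G+\sqrt v\,\xi$ satisfies
$$
\mathbb E\sup_{|D|\le\varepsilon}|\operatorname{msgn}(Y+D)-\operatorname{msgn}(Y)|\le C\varepsilon^{3/4}.
$$

(b) The operator $\Lambda$ is symmetric and positive definite, and $\langle G,h(G)\rangle\ge c\min\{|G|^2,|G|\}$.

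(c) We have $\Sigma_3\succ0$.

*Proof.* **Part (a).** Assume $m\le n$. At a full-rank matrix with singular values $\sigma_j$, consider the derivative of $\operatorname{msgn}$ in direction $D$. In the singular bases, its entries are $(D_{jk}-D_{kj})/(\sigma_j+\sigma_k)$ for $k\le m$ and $D_{jk}/\sigma_j$ for $k>m$. The supremum is therefore at most $C\min\{1,\varepsilon/\sigma_{\min}(Y)\}$.

Now $\sqrt m\,\sigma_{\min}(Y)$ is at least the smallest distance from a row to the span of the other rows. Since $\Sigma\succ0$, the matrix $Y$ has an independent summand with i.i.d. Gaussian entries of fixed variance. Conditioning on everything except one row of this summand gives $\mathbb P(\sigma_{\min}(Y)\le t)\le Ct$. Hence $\mathbb E\,\sigma_{\min}(Y)^{-3/4}\le C$.

**Part (b).** The function $h$ is the gradient of the convex function $\mathbb E\|G+\xi\|_*$, so it is monotone and $\Lambda$ is symmetric. Given $U\ne0$, write $\xi=\tau gU+\xi'$, where $\tau>0$ is small and $g$ is standard normal and independent of $\xi'$. The function $\psi(t)=\langle U,\operatorname{msgn}(\xi'+tU)\rangle$ is a subgradient of $t\mapsto\|\xi'+tU\|_*$. It is nondecreasing and nonconstant, so
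$$
\langle U,\Lambda U\rangle=\tau^{-1}\mathbb E[g\,\psi(\tau g)]>0 .
$$
This gives the drift bound near zero. Monotonicity along rays extends it to all $G$.

**Part (c).** Let $d=mn$ and $\chi^2=\langle\xi,\Sigma^{-1}\xi\rangle$. The entries of $(\chi^2-d-2)\xi$ have pure Hermite degree three. The radius $\chi$ is independent of $\xi/\chi$, and $\mathbb E\chi^3=(d+1)\mathbb E\chi$. Since $\operatorname{msgn}$ is scale invariant,
$$
\mathbb E[P_3(\xi)\otimes(\chi^2-d-2)\xi]=-\Lambda^{-1}\mathbb E[\operatorname{msgn}(\xi)\otimes\xi]=-\Sigma .
$$
This is invertible, so no nonzero linear functional of $P_3(\xi)$ vanishes almost surely. ∎

### 4.3 Proof Ingredients and the Limit Theorem

Fix $\alpha_0>0$. We use the stepsize of [1] and a short burn-in:

$$
\alpha=\alpha_0K^{-3/4},\qquad K_0=\lceil K^{7/8}\rceil,\qquad \ell=\lceil(\log K)^2\rceil,\qquad \delta=(\ell\alpha)^{3/4}=K^{-9/16+o(1)} .
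$$

In this subsection $K$ is large, and constants may depend on everything except $K$ and the iteration index. Let $\mathcal F_k$ be generated by the noises up to time $k$. For $k\ge\ell$, set

$$
e^k=\bar X^k-X^\star,\qquad \mathbf Z^k=\sum_{t<\ell}F_t\boldsymbol\xi^{k-t},\qquad T^k=\frac1N\sum_i\operatorname{msgn}(Z_i^k).
$$

**Lemma 2 (Linearized dynamics).** For $K_0\le k\le2K$, we have $\mathbb E|e^k|^2\le C\delta$ and

$$
e^{k+1}=(I-\alpha\kappa\Lambda\mathcal H)e^k-\alpha(T^k+D^k+R^k).
\tag{9}
$$

Here $\mathbb E|R^k|\le C\delta$. The term $D^k$ is $\mathcal F_k$-measurable, with $\mathbb E[D^k\mid\mathcal F_{k-\ell}]=0$ and $\mathbb E|D^k|^2\le C\delta^{3/8}$.

*Proof.* **Step 1: freeze the gradient.** Unrolling (1) gives

$$
\mathbf H^{k+1}=\sum_{t=0}^kF_t\mathbf G^{k-t}+F_k'\mathbf G^0,\qquad F_k'=W^{k+1}-(1-\beta)\sum_{s=0}^k\beta^{k-s}W^{s+1}.
$$

On the range of $J$, the matrix $F_k'$ acts as $\beta^{k+1}$. Hence $\|F_k'\|\le Cq^k$, after enlarging $q<1$ if necessary.

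Let $\Omega$ be the event that $|\xi_i^s|\le K$ for all $i$ and all $s\le2K$. Then $\mathbb P(\Omega^c)\le CKe^{-cK^2}$, and on $\Omega$ all these stochastic gradients are $O(K)$ by (2).

Let $\ell\le k\le2K$ and $g^k=\nabla f(\bar X^{k-\ell})$. On $\Omega$, the initial term and the terms with $t\ge\ell$ total $O(Kq^\ell)=O(\alpha)$. For $t<\ell$, (2) gives $|X_i^{k-t}-\bar X^{k-\ell}|\le C\ell\alpha$. Since $\sum_{t<\ell}F_t=J+O(q^\ell)$,

$$
|H_i^{k+1}-g^k-Z_i^k|\le C\ell\alpha\quad\text{on }\Omega .
$$

The matrix $Z_i^k$ is independent of $\mathcal F_{k-\ell}$ and has law $\mathcal N(0,v_{i,\ell}\Sigma)$, with $v_{i,\ell}=v_i+O(q^\ell)$. Define

$$
\hat T^k=\frac1N\sum_i\operatorname{msgn}(g^k+Z_i^k),\qquad \bar h(G)=\frac1N\sum_ih\big(G/\sqrt{v_{i,\ell}}\big).
$$

Scale invariance and Lemma 1(a) give

$$
\mathbb E[\hat T^k\mid\mathcal F_{k-\ell}]=\bar h(g^k),\qquad
\mathbb E\big[|\bar S^{k+1}-\hat T^k|\,1_\Omega\mid\mathcal F_{k-\ell}\big]\le C\delta .
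\tag{10}
$$

**Step 2: a Lyapunov function for bounded steps.** Let $V=f-f(X^\star)$ and $\Phi=\exp\sqrt{1+V}-\exp(1)$. The quantities $V$, $|\nabla f|^2$ and $|X-X^\star|^2$ are comparable. It follows that $\sqrt{1+V}$ and its gradient are Lipschitz. On the unit ball around any $X$, both $\Phi$ and $\nabla\Phi$ therefore have Lipschitz constant at most $C(1+\Phi(X))$. By Lemma 1(b),

$$
\langle\nabla\Phi,\bar h(\nabla f)\rangle\ge c\,\frac{\exp\sqrt{1+V}}{\sqrt{1+V}}\min\{V,\sqrt V\}\ge c'\Phi .
$$

By (2),

$$
\Phi(\bar X^{k+1})\le\Phi(\bar X^k)-\alpha\langle\nabla\Phi(\bar X^{k-\ell}),\bar S^{k+1}\rangle+C\ell\alpha^2\big(1+\Phi(\bar X^{k-\ell})\big).
$$

Put $u_k=\mathbb E\Phi(\bar X^k)$. The event $\Omega^c$ contributes negligibly, because $\Phi(\bar X^k)\le\exp(CK^{1/4})$ deterministically. Thus (10) yields

$$
u_{k+1}\le u_k-c\alpha u_{k-\ell}+C\alpha\delta(1+u_{k-\ell}).
$$

Also $|u_k-u_{k-\ell}|\le C\ell\alpha(1+u_k)$, so $u_{k+1}\le(1-c\alpha/2)u_k+C\alpha\delta$. We have $u_\ell\le C$ and $\alpha K_0\ge\alpha_0K^{1/8}$. Therefore $\mathbb E|e^k|^2\le Cu_k\le C\delta$ for $K_0-\ell\le k\le2K$.

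**Step 3: identify the remainders.** Equation (9) holds with

$$
D^k=\hat T^k-T^k-\bar h(g^k),\qquad R^k=(\bar S^{k+1}-\hat T^k)+(\bar h(g^k)-\kappa\Lambda\mathcal He^k).
$$

By symmetry of $Z_i^k$ and (10), the term $D^k$ is conditionally centered. Boundedness of $\operatorname{msgn}$ and Lemma 1(a) give
$$
\mathbb E|D^k|^2\le\mathbb E|\hat T^k-T^k|^2\le C\,\mathbb E|g^k|^{3/4}\le C\delta^{3/8}.
$$
The first part of $R^k$ is controlled by (10). By Taylor expansion, the second is $O(|e^{k-\ell}|^2+\ell\alpha)$. ∎

**Proposition 2 (Limit theorem).** Let $\hat X_i=K^{-1}\sum_{k=K_0}^{K_0+K-1}X_i^k$ and $\eta=\alpha\kappa$, and let $\Gamma$ be given by (6). For every agent $i$, as $K\to\infty$,

$$
\sqrt{NK}\,(\hat X_i-X^\star)\Rightarrow\mathcal N\big(0,\mathcal H^{-1}\Gamma\mathcal H^{-1}\big),
$$

$$
\sqrt{N/\eta}\,(X_i^{K_0+K}-X^\star)\Rightarrow\mathcal N\Big(0,\int_0^\infty e^{-s\Lambda\mathcal H}\Lambda\Gamma\Lambda\, e^{-s\mathcal H\Lambda}\,ds\Big).
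$$

*Proof.* **Step 1: the driving noise.** The sequence $T^k$ is bounded, centered, stationary and $\ell$-dependent. By (8), its lag-$t$ covariance is $O(q^{|t|})$ uniformly in $K$, and it converges to $N^{-2}\sum_{i,j,p}\rho_{ij}(t)^p\Lambda\Sigma_p\Lambda$. The sum over all lags therefore converges to $\kappa^2\Lambda\Gamma\Lambda/N$.

We use a theorem of Chen and Shao [13, Theorem 2.6]. If $Y_k$ are centered, real and $\ell$-dependent, and their sum has variance one, then its Kolmogorov distance from $\mathcal N(0,1)$ is at most $C\ell^2\sum_k\mathbb E|Y_k|^3$.

**Step 2: the averaged iterate.** Sum (9) over $K_0\le k<K_0+K$ and divide by $\alpha$. The boundary terms are $O_P(\sqrt\delta/\alpha)=O_P(K^{15/32+o(1)})$. The $R^k$ total $O_P(K^{7/16+o(1)})$. The $D^k$ are uncorrelated at lags of at least $\ell$, so their sum has second moment $O(K\ell\delta^{3/8})=o(K)$. Using (2),

$$
\sqrt K\,\kappa\Lambda\mathcal H(\hat X_i-X^\star)=-K^{-1/2}\sum_kT^k+o_P(1).
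$$

Apply Step 1 to each linear functional of the right side. The normal approximation error is $O(\ell^2K^{-1/2})$.

**Step 3: the last iterate.** The operator $\Lambda\mathcal H$ is similar to a positive definite one. Hence $E_j=(I-\eta\Lambda\mathcal H)^j$ satisfies $\|E_j\|\le Ce^{-c\eta j}$ and $\|E_{j+t}-E_j\|\le C\eta te^{-c\eta j}$.

Unroll (9) from $K_0$. The initial term is negligible, the $R^k$ contribute $O_P(\delta)$, and the $D^k$ contribute second moment $O(\alpha\ell\delta^{3/8})$. All three are $o_P(\sqrt\eta)$. What remains is $-\alpha\sum_{j<K}E_jT^{K_0+K-1-j}$. After multiplication by $\sqrt{N/\eta}$, its covariance converges to the stated integral, by Step 1 and a Riemann sum. The normal approximation error is $O(\ell^2\sqrt\eta)$. ∎

The first limit does not involve $\alpha_0$, so tuning $\alpha_0$ cannot affect the comparisons below. For last iterates, an ordering of the operators $\Gamma$ gives the same ordering of covariances at equal local contraction rate $\eta$.

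**Remark 1 (The two orders of operations tie).** Suppose that all $f_i$ equal $f$, and that tracking is removed by setting $\mathbf H=\mathbf M$. This is the polarize-then-average method. The same proof applies with $F(z)=(1-\beta)(1-\beta z)^{-1}I$, because the local gradients at a common point already equal $\nabla f$. Now $c(t)=b\beta^{|t|}I$, so $\theta_p=bB_p$, exactly as for the server. The two methods differ only by a factor $\sqrt N$ in $\kappa$, which a change of stepsize absorbs. The separation in [1, Proposition 6] compares them at a common stepsize and under a different noise law.

### 4.4 Worst Network: Exact Averaging

Write $W=\sum_\mu\mu\Pi_\mu$ for the spectral decomposition, and let $z=e^{\mathrm i\omega}$. By (3), the sequence $c(t)$ has spectral density

$$
\mathbf s(\omega)=\sum_tc(t)z^t=\sum_\mu s_\mu(\omega)\Pi_\mu,\qquad
s_\mu(\omega)=\frac{(1-\beta)^2\mu^2|1-z|^2}{|1-\beta z|^2\,|1-\mu z|^2}.
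\tag{11}
$$

Put $a=(1-\mu)/(1+\mu)$ and $x=\tan(\omega/2)$. Then

$$
s_\mu=\frac{b^2(1-a)^2x^2(1+x^2)}{(a^2+x^2)(b^2+x^2)},\qquad \sum_t\mu^{|t|}z^t=\frac{a(1+x^2)}{a^2+x^2}\quad(\mu<1).
$$

Partial fractions give

$$
c(t)=b\sum_\mu w_\mu\varphi_\mu(t)\Pi_\mu,\qquad
w_\mu=\frac{(1-a)^2b}{a+b},\qquad
\varphi_\mu(t)=\frac{a\mu^{|t|}-b\beta^{|t|}}{a-b}.
\tag{12}
$$

The case $\mu=\beta$ is defined by continuity. Note that $w_0=0$, $w_1=1$ and $\varphi_1(t)=\beta^{|t|}$.

The other modes have negative correlations, and $|\varphi_\mu(t)|$ can exceed $\beta^{|t|}$. The next lemma shows that their smaller variance always compensates.

**Lemma 3 (One-mode inequality).** For an integer $p\ge3$, let $\nu_\mu=B_p^{-1}\sum_t|\varphi_\mu(t)|^p$. For $0<\mu\le1$,

$$
w_\mu\nu_\mu^{2/p}+(1-2/p)(\nu_\mu-1)\le1,
$$

with equality only at $\mu=1$.

*Proof.* Equality at $\mu=1$ is immediate. Let $0<\mu<1$ and drop the subscript. We prove the pointwise bounds for $\mu\ne\beta$, and they extend by continuity.

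**Step 1: pointwise bounds.** The differences $\mu-\beta$ and $a-b$ have opposite signs. Hence, for $t\ge0$,

$$
\varphi(t)-\beta^t=\frac{a(\mu^t-\beta^t)}{a-b}\le0,\qquad
\varphi(t+1)-\mu\varphi(t)=\frac{b\beta^t(\mu-\beta)}{a-b}\le0 .
$$

Suppose that $\varphi(t)=-y<0$ for some $t\ge1$. The second inequality gives $\varphi(jt)\le-y\mu^{(j-1)t}$ for $j\ge1$. The sequence $(\varphi(jt))_{j\in\mathbb Z}$ is a summable autocorrelation sequence, so its sum is nonnegative. Thus $\mu^t\le1-2y$. By (12),

$$
(b-a)y=a\mu^t-b\beta^t\le a(1-2y).
$$

So $y\le a/(a+b)$. With $w^*=b/(a+b)>w$, we have shown that

$$
-u\le\varphi(t)\le\beta^{|t|},\qquad u:=\min\{1/2,\,1-w^*\}.
$$

**Step 2: sum over time.** Since $s_\mu(0)=0$, the positive and negative parts of $\varphi$ have equal sums. That sum is at most $1/b\le pB_p$, by (5). Hence $\nu\le1+pu^{p-1}$ and $\nu^{2/p}\le1+2u^{p-1}$. The left side of the claim is at most

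$$
w+(2w+p-2)u^{p-1}\le w+(1+2w)u^2<w^*+(1+2w^*)u^2 .
$$

If $w^*\le1/2$, this is at most $1$ because $u=1/2$. If $w^*\ge1/2$, it is at most $1$ because $(1+2w^*)(1-w^*)\le1$. ∎

Define the *imbalance* $\iota=(N\kappa^2)^{-1}\sum_iv_i^{-1}$. It satisfies $1\le\iota\le v_{\max}/v_{\min}$, and it equals one exactly for balanced networks.

**Proposition 3 (The server is the worst balanced network).** For every $W\ne J$, every $\beta$ and every odd $p\ge3$,

$$
\theta_p(W,\beta)<\iota\,\theta_p(J,\beta).
$$

In particular, if $W\neq J$ is balanced, then $\Gamma(W,\beta)\prec\Gamma(J,\beta)$ for every matrix shape and every $\Sigma\succ0$.

*Proof.* **Step 1: reduce to local spectral measures.** For each $i$, the weights $bw_\mu(\Pi_\mu)_{ii}/v_i$ form a probability distribution on the positive eigenvalues of $W$. Write $\mathbb E_i$ for its expectation, and put $y_i(t)=\mathbb E_i|\varphi_\mu(t)|$. By (12) and Cauchy–Schwarz,

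$$
|\rho_{ij}(t)|\le\sqrt{y_i(t)y_j(t)},\qquad \sum_jc_{ij}(t)^2=bv_i\,\mathbb E_i[w_\mu\varphi_\mu(t)^2].
$$

With $\zeta_i=y_i(t)^{(p-2)/2}/v_i$, the first bound gives $|\rho_{ij}(t)|^p\le c_{ij}(t)^2(\zeta_i^2+\zeta_j^2)/2$. Since $c(t)$ is symmetric,

$$
\sum_{i,j}|\rho_{ij}(t)|^p\le\sum_i\frac b{v_i}\,y_i(t)^{p-2}\,\mathbb E_i[w_\mu\varphi_\mu(t)^2].
$$

**Step 2: sum over time.** Jensen's inequality gives $\sum_ty_i(t)^p\le B_p\mathbb E_i\nu_\mu$. Hölder's inequality in $t$ then gives

$$
\sum_{i,j,t}|\rho_{ij}(t)|^p\le bB_p\sum_i\frac1{v_i}\,\mathbb E_i[w_\mu\nu_\mu^{2/p}]\,(\mathbb E_i\nu_\mu)^{1-2/p}.
$$

**Step 3: apply the one-mode inequality.** Using $x\le e^{x-1}$ twice,

$$
\mathbb E_i[w_\mu\nu_\mu^{2/p}]\,(\mathbb E_i\nu_\mu)^{1-2/p}
\le\exp\mathbb E_i\big[w_\mu\nu_\mu^{2/p}-1+(1-2/p)(\nu_\mu-1)\big]\le1 .
$$

Since $W\ne J$, it has an eigenvalue in $(0,1)$. The last inequality is therefore strict for at least one $i$. Divide by $N\kappa^2$ and use (5). The strict operator inequality follows from (6) and $\Sigma_3\succ0$. ∎

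### 4.5 Best Network: Matching Upper and Lower Bounds

By (5), the server always has $\Gamma-\Sigma\succeq\Sigma_3/3$. We now find how far gossip can reduce this excess.

**Proposition 4 (Optimal polarization noise).** Let $\epsilon=N^{-1}+(b/N)^{2/3}$. There are absolute constants $c,C>0$ for which the following hold.

(a) Every $W$ and every $\beta$ satisfy $\theta_3(W,\beta)\ge c\epsilon$. Hence $\Gamma-\Sigma\succeq c\epsilon\,\Sigma_3$.

(b) For every $N$ and $\beta$, some balanced $W$ has $\theta_p(W,\beta)\le C\epsilon$ for all odd $p\ge3$. Hence $\Gamma-\Sigma\preceq C\epsilon\sum_{p\ge3}\Sigma_p$.

(c) Let $\beta_N$ be the momentum with $b=N^{-1/2}$. Every lazy $W$ satisfies
$$
\theta_p(W,\beta_N)\le\frac{1600}{(1-\lambda)^4N}\qquad\text{for all odd }p\ge3 .
$$

Parts (a) and (c) do not require balance. Together they show that lazy bounded-degree expanders are optimal up to constants over all momenta and all networks satisfying Assumption 1.

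*Proof.* Write $y=|1-z|$ and $g(\omega)=(1-\beta)^2y^2/|1-\beta z|^2$. For $0\le\mu\le1$ we have $|1-\mu z|^2=(1-\mu)^2+\mu y^2$. This identity and the triangle inequality give

$$
g\le4b^2,\qquad \max\{1-\mu,\,y/2\}\le|1-\mu z|\le1-\mu+y .
\tag{13}
$$

**Step 1: a general upper bound.** Split $c(t)=b\beta^{|t|}J+\tilde c(t)$. Both parts are covariance kernels, so $\tilde\rho_{ij}(t)=\tilde c_{ij}(t)/\sqrt{v_iv_j}$ has modulus at most one. By (13), every mode with $\mu<1$ satisfies
$$
s_\mu\le s^*:=\frac{4b^2\lambda^2}{(1-\lambda)^2}.
$$
Symmetry and Parseval's identity give

$$
\sum_{i,j,t}|\tilde\rho_{ij}(t)|^3\le\sum_iv_i^{-2}\sum_{j,t}\tilde c_{ij}(t)^2\le s^*\sum_iv_i^{-1}.
$$

The sum of cubes of the normalized consensus part is

$$
\Big(\frac bN\Big)^3B_3\Big(\sum_iv_i^{-3/2}\Big)^2\le\Big(\frac b{Nv_{\min}}\Big)^2\sum_iv_i^{-1},
\tag{14}
$$

where we used $bB_3\le1$. Since $|\rho|^p\le|\rho|^3$ and $|u+u'|^3\le4|u|^3+4|u'|^3$,

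$$
\theta_p\le\iota\left[4\Big(\frac b{Nv_{\min}}\Big)^2+\frac{16b^2\lambda^2}{(1-\lambda)^2}\right].
\tag{15}
$$

**Step 2: parts (b) and (c).** For (c), laziness gives $v_i\ge b^2/4$. Also $v_i\le b/N+s^*\le5b^2/(1-\lambda)^2$. Thus $\iota\le20/(1-\lambda)^2$, and the bracket in (15) is at most $80/((1-\lambda)^2N)$.

For (b), take $W=\lambda I+(1-\lambda)J$ and put $a=(1-\lambda)/(1+\lambda)$. Then $\iota=1$ and $v_i\ge bw_\lambda$, so

$$
\theta_p\le\frac4{(Nw_\lambda)^2}+\frac{4b^2(1-a)^2}{a^2}.
$$

If $b\ge N^{-1/2}$, choose $1-a=(Nb^2)^{-1/3}/2$. Then $Nw_\lambda\ge(N/b)^{1/3}/8$, and $\theta_p\le260(b/N)^{2/3}$. Otherwise choose $a=b\sqrt N/2$. Then $Nw_\lambda\ge\sqrt N/6$, and $\theta_p\le160/N$.

**Step 3: a monotone functional for the lower bound.** For a bounded, even, $2\pi$-periodic function $\mathbf s'$ with positive semidefinite values, define

$$
\mathcal T(\mathbf s')=\frac1{(2\pi)^2}\iint_{[-\pi,\pi]^2}\sum_{i,j}\frac{s'_{ij}(\omega)\,s'_{ij}(\omega')\,s'_{ij}(\omega-\omega')}{(v_iv_j)^{3/2}}\,d\omega'\,d\omega .
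$$

Parseval's identity gives $\mathcal T(\mathbf s)=N\kappa^2\theta_3$. By the Schur product theorem, $0\preceq\mathbf s'\preceq\mathbf s$ implies $\mathcal T(\mathbf s')\le\mathcal T(\mathbf s)$.

First take $\mathbf s'=s_1J$, for which $\mathcal T(\mathbf s')$ is the left side of (14). Put $\bar v=\kappa^{-2}$. By (5) and Jensen's inequality,

$$
\theta_3\ge\frac{b^2}{3N^2\bar v^2}.
\tag{16}
$$

Thus a good network must leave enough disagreement. It remains to show that disagreement also has a cost.

**Step 4: correlations between agents cannot cancel the diagonal.** For $\omega\ne0$, take

$$
\mathbf s'(\omega)=g(\omega)\,W^2\big((1+y)I-W\big)^{-2}.
$$

By (13), $\mathbf s/9\preceq\mathbf s'\preceq\mathbf s$. Since $W$ is entrywise nonnegative, the Neumann series shows that $\mathbf s'$ is too. We may therefore discard the terms $i\ne j$ in $\mathcal T(\mathbf s')$. With $\psi_i=s_{ii}/v_i$,

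$$
N\kappa^2\theta_3\ge c\sum_i\iint\psi_i(\omega)\psi_i(\omega')\psi_i(\omega-\omega')\,d\omega'\,d\omega .
\tag{17}
$$

**Step 5: bound each diagonal term.** On $(0,\pi]$, the function $\psi_i/y^2$ is nonincreasing by (11), and $y=2\sin(\omega/2)$ is increasing and concave. Hence $\psi_i(\omega')\ge\psi_i(\omega)/9$ for $\omega/3\le\omega'\le\omega$. Restricting to $\omega/3\le\omega'\le2\omega/3$, the $i$-th integral in (17) is at least $c\int_0^\pi\omega\,\psi_i(\omega)^3d\omega$.

We have $\int_0^\pi\psi_i=\pi$, and (13) gives $\psi_i(\omega)\le4\pi^2b^2/(v_i\omega^2)$. So $\int_0^{\omega_i}\psi_i\ge\pi/2$ for $\omega_i=\min\{\pi,8\pi b^2/v_i\}$. By Hölder's inequality,

$$
(\pi/2)^3\le\Big(\int_0^{\omega_i}\omega^{-1/2}d\omega\Big)^2\int_0^\pi\omega\,\psi_i^3\,d\omega=4\omega_i\int_0^\pi\omega\,\psi_i^3\,d\omega .
$$

The $i$-th integral in (17) is therefore at least $c(1+v_i/b^2)$. Jensen's inequality gives $N^{-1}\sum_iv_i\ge\bar v$, so

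$$
\theta_3\ge c\,(\bar v+\bar v^2/b^2).
\tag{18}
$$

**Step 6: eliminate $\bar v$.** Combining (16) with the first term of (18) gives $\theta_3^3\ge cb^2/N^2$. Combining it with the second gives $\theta_3^2\ge c/N^2$. This proves (a). ∎

### 4.6 Size of the Advantage: A Factor of $N$

When the polarization noise is comparable to $\Sigma$, removing it gains a constant factor. Under anisotropic noise it can dominate, because polarization moves noise into directions where the gradients are nearly exact. Define the asymptotic loss

$$
\mathcal L(W,\beta)=\tfrac12\operatorname{tr}\big(\mathcal H^{-1}\Gamma(W,\beta)\big).
$$

By Proposition 2, this is the mean of the limit law of $NK(f(\hat X_i)-f(X^\star))$.

**Proposition 5 (Separation from the server).** Let $m,n\ge2$. There is $c_{m,n}>0$ such that, for every $N$ and every lazy $W$, some strongly convex quadratic $f_1=\dots=f_N$ and some $\Sigma\succ0$ satisfy

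$$
\inf_{0\le\beta<1}\mathcal L(J,\beta)\ge c_{m,n}(1-\lambda)^4N\,\mathcal L(W,\beta_N).
$$

*Proof.* **Step 1: make one entry nearly noiseless.** Let $\xi_0$ have a zero $(1,1)$ entry and independent standard normal entries elsewhere. Put $\xi_\tau=\xi_0+\tau gE_{11}$, where $g$ is an independent standard normal and $E_{jk}$ are the matrix units. Almost surely $\xi_0$ has full rank, so $\operatorname{msgn}(\xi_\tau)\to\operatorname{msgn}(\xi_0)$ in $L^2$ as $\tau\to0$.

Let $\Lambda_\tau$ be the operator (7) for the noise $\xi_\tau$. Then $\Lambda_\tau E_{jk}$ stays bounded for $(j,k)\ne(1,1)$, while
$$
\tau\Lambda_\tau E_{11}=\mathbb E[g\operatorname{msgn}(\xi_\tau)]\to0 .
$$
Thus $\tau\|\Lambda_\tau\|\to0$, and $U_\tau=\Lambda_\tau^{-1}E_{11}$ satisfies $|U_\tau|/\tau\to\infty$.

Write $\Gamma_{11}=\langle E_{11},\Gamma E_{11}\rangle$, and let $[\,\cdot\,]_p$ denote projection onto Hermite degree $p$ in the underlying standard normals. Then

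$$
\Gamma_{11}=\sum_{p\text{ odd}}\theta_p\,\big\|[\langle U_\tau,\operatorname{msgn}\xi_\tau\rangle]_p\big\|_{L^2}^2 ,
$$

and the term $p=1$ equals $\tau^2$.

**Step 2: the server.** By (5), for every $\beta$,

$$
\Gamma_{11}(J,\beta)\ge Q_\tau(U_\tau),\qquad Q_\tau(U):=\sum_{p\text{ odd}}\frac1p\big\|[\langle U,\operatorname{msgn}\xi_\tau\rangle]_p\big\|_{L^2}^2 .
$$

The quadratic forms $Q_\tau$ converge to $Q_0$. We claim that $Q_0$ is positive definite.

Changing the signs of rows and columns shows that distinct entries of $\operatorname{msgn}(\xi_0)$ are uncorrelated. It suffices to show that none vanishes almost surely. We have

$$
\operatorname{msgn}\begin{pmatrix}0&1\\-1&1\end{pmatrix}=\frac1{\sqrt5}\begin{pmatrix}1&2\\-2&1\end{pmatrix}.
$$

Extend this block to a full-rank $m\times n$ matrix by placing ones on the rest of the diagonal. Continuity at that matrix handles the four upper-left entries. Permuting the rows and columns other than the first handles the rest. Hence $\Gamma_{11}(J,\beta)\ge c'_{m,n}|U_\tau|^2$ for all $\beta$ and all small $\tau$.

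**Step 3: the network.** Let $\theta^*=1600/((1-\lambda)^4N)$. By Proposition 4(c) and $|\operatorname{msgn}|^2\le r$, a sufficiently small $\tau$ gives

$$
\Gamma_{11}(W,\beta_N)\le\tau^2+r\theta^*|U_\tau|^2\le2r\theta^*|U_\tau|^2 .
$$

Fix such a $\tau$, and take $f(X)=\frac\varepsilon2X_{11}^2+\frac12\sum_{(j,k)\ne(1,1)}X_{jk}^2$. For every $\beta$ we have $2\varepsilon\mathcal L(J,\beta)\ge\Gamma_{11}(J,\beta)$. Also $2\varepsilon\mathcal L(W,\beta_N)\to\Gamma_{11}(W,\beta_N)$ as $\varepsilon\to0$. For small $\varepsilon$, the ratio of the losses is at least $c'_{m,n}/(3r\theta^*)$. ∎

The problem in this proof depends on $N$ and is badly conditioned. Proposition 3, by contrast, applies to every problem satisfying our assumptions.

## 5 Exact Examples

**Two agents already gain.** Let $\beta=0$ and
$$
W=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix}.
$$
Formula (12) gives $v_1=v_2=2/3$ and $\rho_{12}(0)=1/2$. For $t\ne0$ we have $\rho_{12}(t)=-\rho_{11}(t)$, so odd powers cancel. Therefore $\theta_p=\frac23(1+2^{-p})$, compared with $1$ for the server. For scalar parameters with noise variance $\sigma^2$, the arcsine law gives $\sum_p\rho^p\Sigma_p=\sigma^2\arcsin\rho$. Gossip then has $\Gamma=4\pi\sigma^2/9$, and the server has $\Gamma=\pi\sigma^2/2$.

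**The imbalance factor is needed.** Let $N=3$ and $\beta=0$. Let $W_0$ average the first two agents and leave the third alone, and put $W=(1-\varepsilon)W_0+\varepsilon J$. As $\varepsilon\to0$, formula (12) gives $c(0)\to W_0$, and the nonzero lags contribute nothing in the limit when $p\ge3$. Both $\theta_p$ and $\iota$ tend to $15/(9+4\sqrt2)>1$. So an unbalanced network can lose to the server, and the inequality of Proposition 3 becomes an equality in this limit.

## 6 Conclusion

For SUDA–Muon with fixed momentum, the backbone has no effect on the limiting error, while the tracker's network affects it at leading order. Every balanced positive semidefinite gossip matrix other than exact averaging improves on the server. The best networks reduce the polarization noise to order $N^{-1}+((1-\beta)/N)^{2/3}$, and no positive semidefinite network does better.

These results compare algorithms, since a server could also simulate a good network. They are asymptotic in the number of iterations, and they assume exact polar factors and Gaussian noise with a common covariance. They do not cover momentum that tends to one with the horizon. Finite-horizon comparisons, non-Gaussian noise and mixing matrices with negative eigenvalues are left open.
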